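\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\diag}{diag}

\title{Near-optimal reuse of outdated eigenpairs for multiplicatively perturbed positive definite linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many matrix-vector products are needed to solve a symmetric positive-definite system $\tA x=b$ when eigenpairs of an earlier matrix $A$ are available. We assume that $\tA=D^\top AD$ for an unknown $D$ with $\|D-I\|\le\phi\le1/32$, which allows the eigenvectors to rotate. Let $K$ bound the factor by which the stored eigenvalues exceed the rest of the spectrum. Relative to the standard bound for exact deflation, the worst-case cost of the scaled spectral preconditioner is larger by a factor of order at least $\phi\sqrt K$, wherever its cluster is placed. We construct a recursive preconditioner from the same eigenpairs for which this factor is $O(K^{1/\log_2(1/(16\phi))}\ln 2K)$, whatever the number of stored pairs. We also prove that, in the worst case over the dimension and the number of pairs, every randomized algorithm incurs a factor $\Omega(K^{1/\log_2(6/\phi)})$. The optimal exponent of $K$ is therefore $1/(\log_2(1/\phi)+O(1))$. The same exponent applies when the earlier matrix is known in full, even without symmetry. All results are in exact arithmetic.
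\end{abstract}

\noindent\textbf{Key words.} Sequence of linear systems, spectral preconditioner, multiplicative perturbation, Newton--Schulz iteration, matrix-vector complexity.

\smallskip
\noindent\textbf{MSC codes.} 65F08, 65F10, 68Q17, 68Q25

\section{Introduction}

Nonlinear and time-dependent problems often lead to a sequence of symmetric positive-definite (SPD) systems
\begin{equation}\label{eq:seq}
A^{(j)}x^{(j)}=b^{(j)},\qquad j=1,2,\ldots,
\end{equation}
whose matrices can only be multiplied with vectors. In variational data assimilation, each product requires a run of a tangent linear model and of its adjoint, so the number of products determines the cost. It is common to keep $k$ dominant eigenpairs of one matrix and to use them in the preconditioned conjugate gradient method (PCG) for the next one \cite{FNTW,GST}.

Diouane, G\"urol, Mouhtal and Orban \cite{DGMO24} analyze the scaled spectral preconditioner, which sends the $k$ stored eigenvalues to a single point $\theta$. For a fixed matrix, they prove that a suitable $\theta$ keeps PCG within one iteration of deflated CG \cite{SYEG}. Their experiments suggest that much of this benefit survives a change of the matrix. This matters because deflated CG must then spend $k$ products on its projected matrix. Methods that rebuild the spectral information \cite{FTU,CHLZ} have a cost of the same kind.

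The effect of inexact eigenpairs has been studied for particular methods. Giraud and Gratton \cite{GG} give a first-order analysis of spectral preconditioners, and Kahl and Rittich \cite{KR} treat deflation. The comparison of \cite{DGMO24} is extended in \cite{DGMO26} to matrices $A+tE$, up to $O(t^2)$ terms that depend on eigenvalue gaps. Elzayyadi and Tabeart \cite{ET} choose $\theta$ to minimize bounds on the error in applying the preconditioner. On the side of lower bounds, CG is known to be optimal when nothing but the condition number is given \cite{NY,DEM}. To our knowledge, it has not been determined how well the best possible method can use outdated eigenpairs.

We answer this question for multiplicative perturbations $\tA=D^\top AD$ with $\|D-I\|\le\phi\le1/32$. No eigenvalue gaps are assumed. Suppose that the spectrum of $A$ lies in $[\alpha,K\beta]$ and that every eigenpair above $\beta$ is stored. Let $\kappa_0=\beta/\alpha\ge2$. With exact eigenpairs, $O(\sqrt{\kappa_0}\ln(1/\eps))$ products reduce the energy norm of the error by a factor $\eps\le1/12$. The table gives, up to absolute constants, the extra factor caused by the perturbation in the worst case over the dimension and over $k$. The exponents are
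\begin{equation}\label{eq:gamma}
\gamma_+=\frac1{\log_2(1/\phi)-4},\qquad \gamma_-=\frac1{\log_2(1/\phi)+\log_26}.
\end{equation}
\begin{center}
\begin{tabular}{lll}
\hline
Method & Extra factor & Result\\ \hline
PCG with one cluster, any $\theta$ & at least $\phi\sqrt K$, if $\phi^2K\kappa_0\ge4$ & Proposition \ref{prop:one}\\
PCG with several clusters & at most $K^{2\gamma_+}$ & Theorem \ref{thm:stairs}\\
PCG with a recursive preconditioner & at most $K^{\gamma_+}\ln 2K$ & Theorem \ref{thm:upper}\\
Any randomized algorithm & at least $K^{\gamma_-}$ & Theorem \ref{thm:lower}\\ \hline
\end{tabular}
\end{center}
The last two rows are our main result. Each doubling of the work lets $K$ grow by a factor of order $1/\phi$, and no algorithm does better. In the standard bound for CG, a doubling only allows a factor $4$. For fixed $\phi<1/64$, the recursive preconditioner thus improves on every choice of $\theta$ by a power of $K$.

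Sections \ref{sec:notation} and \ref{sec:background} fix the notation, recall the facts we use and define the problem. Section \ref{sec:upper} treats the three preconditioners. Section \ref{sec:lower} contains the lower bound, the case of a fully known earlier matrix, and a discussion of scope. Section \ref{sec:conclusion} concludes.

\section{Notation}\label{sec:notation}

The earlier matrix is $A=S\Lambda S^\top\in\R^{n\times n}$, where $S=[s_1,\ldots,s_n]$ is orthogonal and $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$. The stored eigenpairs are numbered first and are collected in $S_k$ and $\Lambda_k$. The new matrix is $\tA$, and $x^*=\tA^{-1}b$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_{\tA}^2=x^\top\tA x$, and $\preceq$ for the semidefinite order. For a matrix with positive eigenvalues, $\kappa(\cdot)$ is the ratio of the largest to the smallest. The set $\mathbb P_\ell(0)$ consists of the polynomials $p$ with $\deg p\le\ell$ and $p(0)=1$, and $\mathcal T_\ell$ is the Chebyshev polynomial of degree $\ell$. Throughout,
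\[
0<\phi\le\frac1{32},\qquad R:=\frac1{16\phi}\ge2,\qquad\text{so that}\quad \gamma_+=\frac1{\log_2R}.
\]

\section{Background}\label{sec:background}

\subsection{Convergence of PCG}

Let $x_\ell$ be the $\ell$-th PCG iterate for $\tA x=b$, with SPD preconditioner $F$ and $x_0=0$. Then \cite{Saad}
\begin{equation}\label{eq:minmax}
\frac{\|x^*-x_\ell\|_{\tA}}{\|x^*\|_{\tA}}\le\min_{p\in\mathbb P_\ell(0)}\ \max_{y\in\operatorname{spec}(F\tA)}|p(y)|.
\end{equation}
On an interval $[a,\kappa a]$, the scaled Chebyshev polynomial in $\mathbb P_\ell(0)$ is bounded by $\eps$ as soon as
\begin{equation}\label{eq:cheb}
\ell\ge\tfrac12\sqrt\kappa\,\ln(2/\eps).
\end{equation}
Conversely, if $y_0,\ldots,y_\ell$ are distinct eigenvalues of $F\tA$, there is a right-hand side for which the left side of \eqref{eq:minmax} equals \cite{Greenbaum}
\begin{equation}\label{eq:greenbaum}
\min_{p\in\mathbb P_\ell(0)}\max_i|p(y_i)|=\Big(\sum_{j}\prod_{i\ne j}|1-y_j/y_i|^{-1}\Big)^{-1}.
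\end{equation}
We also use Ostrowski's theorem \cite[Theorem 4.5.9]{HJ}. If $M$ is SPD and $\|D-I\|\le\omega<1$, then the $i$-th largest eigenvalue of $D^\top MD$ is that of $M$ times a factor in $[(1-\omega)^2,(1+\omega)^2]$.

\subsection{Reusing eigenpairs after the matrix has changed}

We consider one transition in \eqref{eq:seq} and assume that
\begin{equation}\label{eq:model}
\tA=D^\top AD,\qquad\|D-I\|\le\phi .
\end{equation}
This is the standard model of relative perturbation theory \cite{EI}. Appendix \ref{app} shows that it covers inexact eigenpairs, spectrally close matrices, and Gauss--Newton matrices whose Jacobian changes by factors close to the identity.

\begin{definition}\label{def:problem}
Let $K\ge1$ and $\kappa_0\ge2$. An instance of $\mathcal P(\phi,K,\kappa_0)$ consists of a vector $b$, SPD matrices $A$ and $\tA$ satisfying \eqref{eq:model}, an integer $0\le k<n$, and numbers $\alpha>0$ and $\beta=\kappa_0\alpha$ such that
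\[
\alpha\le\lambda_i\le K\beta\quad\text{for all }i,\qquad\lambda_i\le\beta\quad\text{for }i>k.
\]
An algorithm receives $b,S_k,\Lambda_k,\alpha,\beta,K,\phi$ and may multiply vectors by $\tA$. It has no other access to $A$ or $D$. It \emph{reaches accuracy} $\eps$ if, on every instance and with probability at least $1/2$, it returns $x$ with $\|x-x^*\|_{\tA}\le\eps\|x^*\|_{\tA}$. Its cost is the largest number of products it uses.
\end{definition}

\section{Spectral preconditioners for the perturbed system}\label{sec:upper}

The preconditioner of \cite{DGMO24} is
\[
F_\theta=I+S_k(\theta\Lambda_k^{-1}-I)S_k^\top .
\]
Two questions guide the analysis.
\begin{quote}
\emph{Can the position of the cluster compensate for the perturbation? If it cannot, what is the least cost at which any algorithm solves $\mathcal P(\phi,K,\kappa_0)$?}
\end{quote}

\subsection{On the limits of a single cluster}

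The answer to the first question is negative.

\begin{proposition}\label{prop:one}
Let $\ell\ge1$ and $\kappa_*:=\phi^2\kappa/2>1$. Let the distinct eigenvalues of $A$ run from $\alpha$ to $\kappa\alpha$ with consecutive ratios at most $1+\phi$, each with multiplicity $\ell+1$. Number the eigenvalues in decreasing order. For every $k\le n-\ell-1$ and every $\theta>0$, there are $\tA$ as in \eqref{eq:model} and $b\neq0$ such that PCG with $F_\theta$ satisfies
\[
\|x^*-x_\ell\|_{\tA}\ge\Big(\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}\Big)^\ell\|x^*\|_{\tA}.
\]
\end{proposition}

\begin{proof}
Let $t_0,\ldots,t_\ell$ be the extreme points of the Chebyshev polynomial on $[\alpha,\kappa_*\alpha]$, and let $\lambda_*=\lambda_{k+1}$. Put $f(t)=t$ for $t\le\lambda_*$ and $f(t)=t\max(1,\theta/\lambda_*)$ otherwise. We take $D$ block diagonal in the basis $S$. For each $t=t_i$, one block will give $F_\theta\tA$ the eigenvalue $f(t)$.

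Suppose that $t\le\lambda_*$. There is an eigenvalue $\lambda$ with $\lambda\le t\le(1+\phi)\lambda$ such that $\lambda=\alpha$ or $\lambda<\lambda_*$. None of its copies is stored. Let $D$ multiply one of its eigenvectors by $\sqrt{t/\lambda}$.

Suppose that $t>\lambda_*$. Then all copies of $\lambda_1=\kappa\alpha$ are stored. Pair an eigenvector of $\lambda_1$ with an eigenvector of a smaller eigenvalue $\lambda$, and let $\hat\lambda$ be the corresponding eigenvalue of $F_\theta A$. On this plane let
\[
D=\begin{bmatrix}1&e\\0&1\end{bmatrix},\qquad0\le e\le\phi .
\]
The block of $F_\theta^{1/2}\tA F_\theta^{1/2}$ is $\diag(\theta,\hat\lambda)$ at $e=0$, and its second diagonal entry is $\hat\lambda(1+e^2\lambda_1/\lambda)$. By continuity, its larger eigenvalue takes every value in $[\max(\theta,\hat\lambda),\,\hat\lambda\phi^2\lambda_1/\lambda]$. If $\theta\le\lambda_*$, choose $\lambda=\hat\lambda=\alpha$. If $\theta>\lambda_*$, choose the next eigenvalue above $\lambda_*$, so that $\hat\lambda=\theta$ and $\lambda\le2\lambda_*$. Since $\lambda_*<t\le\phi^2\lambda_1/2$, the interval contains $f(t)$ in both cases.

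Each block uses at most one copy of each eigenvalue, so the $\ell+1$ blocks can be chosen disjoint. Since $f(t)/t$ is nondecreasing, $|1-f(t_j)/f(t_i)|\ge|1-t_j/t_i|$. The value \eqref{eq:greenbaum} at the points $f(t_i)$ is therefore at least its value at the points $t_i$. The latter is $1/\mathcal T_\ell\big(\frac{\kappa_*+1}{\kappa_*-1}\big)$, which gives the bound.
\end{proof}

With $\kappa=K\kappa_0\ge4/\phi^2$, a single cluster thus costs $\Omega(\phi\sqrt K\sqrt{\kappa_0}\ln(1/\eps))$ products.

The same two-dimensional block obstructs any design based on the condition number. If it couples the extreme eigenvectors of $A$ with $e=\phi$, then $A^{-1}\tA$ has determinant $1$ on that plane and an eigenvalue above $\phi^2\kappa(A)$. Every SPD matrix $F$ therefore satisfies
\[
\kappa(FA)\,\kappa(F\tA)\ge\kappa(A^{-1}\tA)\ge\phi^4\kappa(A)^2 .
\]
A preconditioner chosen without access to $\tA$ cannot guarantee a condition number below $\phi^2\kappa(A)$. We must either accept a large condition number or let the preconditioner call $\tA$. The next two subsections follow these two routes.

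\subsection{Several clusters in geometric progression}

The perturbation is amplified because $F_\theta$ is itself ill conditioned. We can avoid this by moving each eigenvalue only a short way. If $\lambda_i>\beta$, let $\tau_i$ be the largest number $\beta R^j\le\lambda_i$ with $j$ an integer. Otherwise let $\tau_i=\lambda_i$. Define
\begin{equation}\label{eq:stairs}
F=I+\sum_{i=1}^k\Big(\frac{\tau_i}{\lambda_i}-1\Big)s_is_i^\top .
\end{equation}
This matrix has the same storage and application cost as $F_\theta$. The polynomial used below is of the kind known for spectra with several scales; see \cite{BSLS}.

\begin{theorem}\label{thm:stairs}
On $\mathcal P(\phi,K,\kappa_0)$, PCG with \eqref{eq:stairs} reaches accuracy $\eps\in(0,1)$ in at most $\frac43K^{2\gamma_+}\lceil\sqrt{\kappa_0}\ln(2/\eps)\rceil$ iterations.
\end{theorem}

\begin{proof}
Let $m=\lfloor\log_RK\rfloor$ and $\theta_j=\beta R^j$. The spectrum of $FA$ lies in $[\alpha,\beta]\cup\{\theta_1,\ldots,\theta_m\}$, and $R^{-1}I\preceq F\preceq I$. With $\check D=F^{-1/2}DF^{1/2}$,
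\[
F^{1/2}\tA F^{1/2}=\check D^\top(F^{1/2}AF^{1/2})\check D,\qquad\|\check D-I\|\le\omega:=\phi\sqrt R=\frac1{16\sqrt R}.
\]
Note that $3\omega<0.14$. By Ostrowski's theorem, the spectrum of $F\tA$ lies in the union of $I_0=[\alpha/2,2\beta]$ and the intervals $I_j=[(1-3\omega)\theta_j,(1+3\omega)\theta_j]$, $1\le j\le m$.

Let $w=\lceil\sqrt{\kappa_0}\ln(2/\eps)\rceil$, let $p_0\in\mathbb P_w(0)$ be the scaled Chebyshev polynomial of $I_0$, and put
\[
p(y)=p_0(y)\prod_{i=1}^m(1-y/\theta_i)^{4^iw}.
\]
On $I_0$, we have $|p_0|\le\eps$ by \eqref{eq:cheb}, and the other factors are at most $1$ in modulus.

Now let $y\in I_j$ with $j\ge1$. The inequality $\mathcal T_w(z)\le(2z)^w$ for $z\ge1$ and the bound $|I_0|\ge7\beta/4$ give $|p_0(y)|\le\eps(3R^j)^w$. Moreover, $|1-y/\theta_i|$ is at most $3R^{j-i}$ for $i<j$, at most $3\omega$ for $i=j$, and at most $1$ for $i>j$. Since $\sum_{i\ge1}4^{-i}=1/3$ and $\sum_{i\ge1}i4^{-i}=4/9$,
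\[
|p(y)|\le\eps\,(3\omega)^{4^jw}\prod_{i=1}^j(3R^i)^{4^{j-i}w}\le\eps\big(3^{4/3}\omega R^{4/9}\big)^{4^jw}\le\eps .
\]
Finally, $\deg p\le\frac434^mw$ and $4^m\le K^{2\gamma_+}$. The claim follows from \eqref{eq:minmax}.
\end{proof}

\subsection{A recursive preconditioner}

We now halve the exponent. Let $\widehat A$ be the known part of $A$. For shifts $\theta_0\ge\cdots\ge\theta_m\ge0$, put
\[
H_j=\widehat A+\theta_jI,\qquad B_j=\tA+\theta_jI,\qquad C_j=H_jH_{j+1}^{-1}.
\]
We define approximate inverses $X_j$ of $B_j$ by
\begin{equation}\label{eq:rec}
X_0=\theta_0^{-1}I,\qquad Y_j=X_jC_j,\qquad X_{j+1}=Y_j(2I-B_{j+1}Y_j).
\end{equation}
These matrices are never formed. The vector $X_{j+1}v$ is computed by two recursive calls:
\[
y=X_j(C_jv),\qquad X_{j+1}v=y+X_j\big(C_j(v-B_{j+1}y)\big).
\]
Hence one application of $X_m$ takes $2^m-1$ products with $\tA$ and $O(m)$ work vectors.

The last formula in \eqref{eq:rec} is a Newton--Schulz step. Such steps along decreasing shifts are used in the homotopy method of Pan, Kunin, Rosholt and Kodal \cite{PKRK}, and the double call resembles a multilevel W-cycle \cite{AV}. Our addition is the factor $C_j$, which uses the outdated eigenpairs to predict the effect of lowering the shift. It allows the shift to drop by a factor of order $1/\phi$ at each step.

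\begin{lemma}\label{lem:rec}
Let $\tA=D_1(\widehat A+\bar A)D_2$, where $\widehat A$ is symmetric positive semidefinite and $\|D_1-I\|,\|D_2-I\|\le\phi$. Let $\phi_j=\phi$ for $j<m$ and $\phi\le\phi_m\le1/32$. Assume that $\theta_0>0$, that every $H_j$ is positive definite, and that
\begin{equation}\label{eq:hyp}
H_j\preceq RH_{j+1}\ \ (j<m),\qquad32\|\bar A\|\le\phi_j\theta_j\ \ (j\le m),\qquad\|\tA\|\le2\phi\theta_0 .
\end{equation}
Then $\Delta_j:=I-B_jX_j$ satisfies $\|\Delta_j\|\le2\phi_j$ for $0\le j\le m$.
\end{lemma}

\begin{proof}
\emph{Step 1: a factorization of the shifted matrices.} Let $\Gamma_j=\theta_jH_j^{-1}$, so that $0\preceq\Gamma_j\preceq I$ and $(I-\Gamma_j)H_j=\widehat A$. Multiplying out shows that
\begin{equation}\label{eq:fact}
B_j=L_jH_jD_2,\qquad L_j:=D_1(I-\Gamma_j)+D_2^{-1}\Gamma_j+D_1\bar AH_j^{-1}.
\end{equation}
The right factor $D_2$ does not depend on $j$. We have
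\[
L_j-I=(D_1-I)(I-\Gamma_j)+(D_2^{-1}-I)\Gamma_j+D_1\bar AH_j^{-1}.
\]
For a unit vector $x$, $\|(I-\Gamma_j)x\|^2+\|\Gamma_jx\|^2\le1$, and hence $\|(I-\Gamma_j)x\|+\|\Gamma_jx\|\le\sqrt2$. Also, $\|\bar AH_j^{-1}\|\le\phi_j/32$ by \eqref{eq:hyp}. Therefore
\begin{equation}\label{eq:L}
\|L_j-I\|\le\frac{\sqrt2\,\phi}{1-\phi}+\frac{(1+\phi)\phi_j}{32}\le\frac32\phi_j\le\frac3{64}.
\end{equation}

\emph{Step 2: the predicted inverse.} We argue by induction. For $j=0$, $\|\Delta_0\|=\|\tA\|/\theta_0\le2\phi$. Let $j<m$ and $\|\Delta_j\|\le2\phi$. By \eqref{eq:fact}, $X_j=D_2^{-1}H_j^{-1}L_j^{-1}(I-\Delta_j)$, so
\[
Z:=B_{j+1}Y_j=(I+U)\,C_j^{-1}(I+V)\,C_j,
\]
where $U=L_{j+1}-I$ and $V=-L_j^{-1}(L_j-I+\Delta_j)$. From \eqref{eq:L},
\[
u:=\|U\|\le\tfrac32\phi_{j+1},\qquad v:=\|V\|\le\tfrac{64}{61}\cdot\tfrac72\,\phi\le3.68\,\phi,\qquad Rv\le0.23 .
\]

\emph{Step 3: the correction.} Put $\check V=C_j^{-1}VC_j$. Since $I\preceq C_j\preceq RI$,
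\begin{equation}\label{eq:key}
\|\check V\|\le Rv,\qquad\|\check V^2\|=\|C_j^{-1}V^2C_j\|\le Rv^2 .
\end{equation}
Now $Z-I=U+(I+U)\check V$, and \eqref{eq:rec} gives
\[
\Delta_{j+1}=(Z-I)^2=U^2+(I+U)\big(U\check V+\check VU+\check V^2+\check VU\check V\big).
\]
Using \eqref{eq:key} and $\phi\le\phi_{j+1}$, we obtain
\[
\|\Delta_{j+1}\|\le u^2+(1+u)\,Rv\,(2u+v+uRv)\le\big(0.071+1.047\cdot0.23\cdot7.025\big)\phi_{j+1}\le2\phi_{j+1}.\qedhere
\]
\end{proof}

The second inequality in \eqref{eq:key} is responsible for the sharp exponent. The prediction amplifies an error of order $\phi$ to order $1$, but it does so by a similarity transformation. The squared error therefore contains the factor $R$ only once, and a single Newton--Schulz step brings it back to order $\phi$.

The matrix $X_m$ need not be symmetric, so one more step is required before it can be used in PCG. Take $\widehat A=S_k\Lambda_kS_k^\top$ and
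\[
m=1+\lceil\log_RK\rceil,\qquad\theta_j=2^{10}\beta R^{m-j},\qquad\nu=\lceil\tfrac18\log_2(8K)\rceil .
\]
Each $C_j$ is then $RI$ plus a matrix with range in that of $S_k$, and it costs as much to apply as $F_\theta$. Define
\begin{equation}\label{eq:F}
P=X_m\sum_{i=0}^{\nu-1}\Delta_m^i,\qquad F=\tfrac12(P+P^\top).
\end{equation}

\begin{theorem}\label{thm:upper}
On $\mathcal P(\phi,K,\kappa_0)$, the matrix $F$ in \eqref{eq:F} is SPD and $\kappa(F\tA)\le58^2\kappa_0$. PCG with $F$ reaches accuracy $\eps\in(0,1)$ with at most
\[
8\nu\,K^{\gamma_+}\big\lceil29\sqrt{\kappa_0}\ln(2/\eps)\big\rceil
\]
products with $\tA$, including those made inside $F$.
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:rec} with $D_1=D^\top$, $D_2=D$, $\bar A=A-\widehat A$ and $\phi_m=1/32$. The first condition in \eqref{eq:hyp} holds because $\theta_j=R\theta_{j+1}$. The second holds because $\|\bar A\|\le\beta$, $\phi_m\theta_m=32\beta$, and $\phi\theta_j\ge64\beta$ for $j<m$. The third holds because $2\phi\theta_0\ge128K\beta$. Hence $\|\Delta_m\|\le1/16$.

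The matrix $B:=B_m$ is SPD, with $\kappa(B)\le1+\|\tA\|/\theta_m\le2K$. Since $BP=I-\Delta_m^\nu$,
\[
\|I-B^{1/2}PB^{1/2}\|=\|B^{-1/2}\Delta_m^\nu B^{1/2}\|\le16^{-\nu}\sqrt{2K}\le\tfrac12 .
\]
Taking symmetric parts gives $\frac12B^{-1}\preceq F\preceq\frac32B^{-1}$. Because $\tA\succeq(1-\phi)^2\alpha I$,
\[
\kappa(F\tA)\le3\,\kappa(B^{-1}\tA)\le3\Big(1+\frac{2^{10}\kappa_0}{(1-\phi)^2}\Big)\le58^2\kappa_0 .
\]
By \eqref{eq:cheb}, $\lceil29\sqrt{\kappa_0}\ln(2/\eps)\rceil$ iterations suffice.

The vector $Pv$ results from $\nu$ steps $y\leftarrow y+X_m(v-By)$ started at $y=0$. This takes $\nu2^m-1$ products. The vector $P^\top v$ results from the same steps with $X_m^\top$, which obeys \eqref{eq:rec} with $Y_j$ replaced by $C_jX_j^\top$. One PCG iteration thus takes at most $2\nu2^m$ products, and $2^m\le4K^{\gamma_+}$.
\end{proof}

\section{A lower bound for all algorithms}\label{sec:lower}

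The classical hard instance for CG is a tridiagonal matrix, through which information travels by one index per product \cite{NY}. We lengthen this chain by inserting a new unknown in the middle of every link, and we repeat the operation $m$ times. This reverses cyclic reduction \cite{BGN}. The weights are chosen so that each doubling of the length raises the largest eigenvalue by only a factor $6/\phi$. We then hide the links behind random rotations.

\subsection{Lengthening a tridiagonal matrix}

Let $J\ge1$ and $0<\rho<1$. Let $T$ be the tridiagonal matrix indexed by $0,\ldots,J$ with diagonal $(1,1+\rho^2,\ldots,1+\rho^2,1)$ and off-diagonal entries $-\rho$. Gershgorin's theorem and direct multiplication give
\begin{equation}\label{eq:T}
(1-\rho)^2I\preceq T\preceq(1+\rho)^2I,\qquad(T^{-1})_{ij}=\frac{\rho^{|i-j|}}{1-\rho^2}.
\end{equation}
Let $m\ge0$ and $N=J2^m$. An index $i\in\{0,\ldots,N\}$ has \emph{level} $\lev(i)=0$ if it is a multiple of $2^m$. It has level $j\in\{1,\ldots,m\}$ if it is an odd multiple of $2^{m-j}$. Let $M$ be the direct sum of $T$, placed on the indices of level $0$, and the diagonal matrix with entry
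\[
\mu_j=\frac\rho4\Big(\frac6\phi\Big)^{j+1}
\]
at each index of level $j\ge1$.

\begin{lemma}\label{lem:chain}
There is a matrix $E$ with $\|E\|\le\sqrt8\,\phi/3$, whose rows of level $0$ vanish, such that $W=(I-E)^\top M(I-E)$ is tridiagonal. Moreover,
\begin{equation}\label{eq:Winv}
(W^{-1})_{00}=(W^{-1})_{NN}=\frac1{1-\rho^2},\qquad(W^{-1})_{N0}=\frac{\rho^J}{1-\rho^2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\psi=\phi/3$, so that $\mu_{j+1}=\rho\psi^{-2}(2/\psi)^j$. An index $r$ of level $j+1$ has two \emph{parents} $r\pm2^{m-j-1}$. They are consecutive among the indices of level at most $j$. For each parent $p$, set
\[
E_{rp}=\psi\,2^{-(j-\lev(p))},
\]
and let all other entries of $E$ be zero. The row sums of $E$ are at most $2\psi$. An index has at most two children on each later level, so the column sums are at most $4\psi$. Hence $\|E\|\le\sqrt8\,\psi$.

Let $z^0$ be the part of $z\in\R^{N+1}$ on level $0$, and consider the quadratic forms
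\[
f_j(z)=(z^0)^\top Tz^0+\sum_{1\le\lev(r)\le j}\mu_{\lev(r)}\big(z_r-(Ez)_r\big)^2 .
\]
Then $f_m(z)=z^\top Wz$. We claim that the matrix of $f_j$ has off-diagonal entries only between indices $p,q$ that are consecutive among those of level at most $j$, and that these entries are $-c_j(p,q)$ with
\[
c_j(p,q)=\rho\,(2/\psi)^j\,2^{-(j-\lev(p))}\,2^{-(j-\lev(q))}.
\]
This holds for $j=0$. To pass to $f_{j+1}$, we add $\mu_{j+1}(z_r-E_{rp}z_p-E_{rq}z_q)^2$ for the midpoint $r$ of each such pair. Since $\mu_{j+1}E_{rp}E_{rq}=c_j(p,q)$, the entry between $p$ and $q$ cancels. The new entry between $p$ and $r$ is $-\mu_{j+1}E_{rp}=-c_{j+1}(p,r)$, and likewise for $q$. The claim follows, and for $j=m$ it says that $W$ is tridiagonal.

The rows of level $0$ of $I-E$, and hence of its inverse, are rows of the identity. The level-$0$ block of $W^{-1}=(I-E)^{-1}M^{-1}(I-E)^{-\top}$ is therefore $T^{-1}$. Now \eqref{eq:Winv} follows from \eqref{eq:T}.
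\end{proof}

\subsection{Hiding the links}

We allow the algorithm to work in \emph{rounds} of up to $h$ simultaneous products, so that the bound also covers block methods. Let $d=10hN^2$, and let $Q_1,\ldots,Q_N$ be independent Haar-distributed orthogonal matrices of order $d$. Fix a unit vector $u_0\in\R^d$ and put
\begin{equation}\label{eq:hard}
\mathcal Q=\diag(I,\,Q_1,\,Q_2Q_1,\,\ldots,\,Q_N\cdots Q_1),\qquad\tA=\mathcal Q(W\otimes I_d)\mathcal Q^\top,\qquad b=e_0\otimes u_0,
\end{equation}
where $e_0$ is the coordinate vector of index $0$. The proof below uses the fact that the unobserved part of a Haar matrix remains Haar distributed; compare \cite[Theorem 3.1]{DEM}.

\begin{lemma}\label{lem:hide}
Suppose that an algorithm has input independent of $Q_1,\ldots,Q_N$ and uses at most $N-1$ rounds. With probability at least $5/6$, its output satisfies $\|x-x^*\|_{\tA}>\frac12\rho^J\|x^*\|_{\tA}$.
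\end{lemma}

\begin{proof}
We condition on the random choices of the algorithm and assume that it uses exactly $N-1$ rounds. Let $u_i=Q_iu_{i-1}$. The $i$-th block of $x^*$ is $(W^{-1})_{i0}u_i$. We show that the algorithm cannot find the direction $u_N$.

The matrix $\tA$ is block tridiagonal, with diagonal blocks $W_{ii}I$ and subdiagonal blocks $W_{i,i-1}Q_i$. For each query $y=(y_0,\ldots,y_N)$, we reveal $Q_iy_{i-1}$ and $Q_i^\top y_i$ for all $i$. These vectors determine $\tA y$. At the end of round $t$, we also reveal $u_t=Q_tu_{t-1}$. Let $\mathcal F_t$ be the information revealed in the first $t$ rounds.

Each revealed vector is the image of an already determined vector under a single $Q_i$ or $Q_i^\top$. By induction on these vectors and the invariance of Haar measure, the $Q_i$ are independent given $\mathcal F_t$. Each is uniform among the orthogonal matrices that have the revealed restriction to a known subspace $\mathcal D_i^t$. For $i>t$, this subspace is spanned by the vectors $y_{i-1}$ and $Q_i^\top y_i$, so its dimension is at most $2ht$.

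For $t<N$, let $\Pi_t$ be the orthogonal projector onto $\mathcal D_{t+1}^t$. Let $\Pi_N$ be the orthogonal projector onto the span of the last block $x_N$ of the output. Put $a_t=\|\Pi_tu_t\|$, so that $a_0=0$. For $1\le t\le N$, write
\[
u_t=Q_t\Pi_{t-1}u_{t-1}+\xi_t .
\]
Given $\mathcal F_{t-1}$, the first term is known and has norm $a_{t-1}$. The vector $\xi_t$ is uniform on a sphere of radius at most $1$, centered at zero, in a subspace of dimension at least $d-2hN\ge8hN^2$. It has mean zero and covariance at most $I/(8hN^2)$.

The queries of round $t$ are determined by $\mathcal F_{t-1}$. Hence, for $t<N$, the projector $\Pi_t$ depends only on $\mathcal F_{t-1}$ and $Q_{t+1}$, while $\Pi_N$ depends only on $\mathcal F_{N-1}$. In both cases $\Pi_t$ is independent of $\xi_t$ given $\mathcal F_{t-1}$. The cross term in $a_t^2$ therefore has mean zero, and
\[
\mathbb E\,a_t^2\le\mathbb E\,a_{t-1}^2+\frac{\mathbb E\operatorname{rank}\Pi_t}{8hN^2}.
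\]
The ranks sum to at most $hN(N-1)+1\le hN^2$, so $\mathbb E\,a_N^2\le1/8$. By Markov's inequality, $a_N^2<3/4$ with probability at least $5/6$.

On this event, $u_N$ is at distance more than $1/2$ from the span of $x_N$. Thus $\|x_N-x_N^*\|>\frac12(W^{-1})_{N0}$. The last diagonal block of $\tA^{-1}$ is $(W^{-1})_{NN}I$, so the Cauchy--Schwarz inequality gives
\[
\|x_N-x_N^*\|^2\le(W^{-1})_{NN}\|x-x^*\|_{\tA}^2 .
\]
Since $\|x^*\|_{\tA}^2=(W^{-1})_{00}$, the claim follows from \eqref{eq:Winv}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1/12$ and $h\ge1$. Every randomized algorithm that reaches accuracy $\eps$ on $\mathcal P(\phi,K,\kappa_0)$, for all $n$ and $k$, with at most $h$ products per round, needs at least
\[
\frac1{20}\,K^{\gamma_-}\sqrt{\kappa_0}\,\ln\frac1{2\eps}
\]
rounds on some instance.
\end{theorem}

\begin{proof}
Choose
\[
\rho=\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1},\qquad J=\Big\lfloor\frac{\ln(1/(2\eps))}{\ln(1/\rho)}\Big\rfloor,\qquad m=\max\big(0,\lfloor\log_{6/\phi}K\rfloor-1\big).
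\]
Since $\kappa_0\ge2$, we have $\rho>1/6\ge2\eps$ and $\ln(1/\rho)=2\operatorname{artanh}(\kappa_0^{-1/2})\le2.5/\sqrt{\kappa_0}$. Hence $J\ge1$ and $J\ge\frac15\sqrt{\kappa_0}\ln(1/(2\eps))$. Also, $2^m\ge K^{\gamma_-}/4$.

Take $\tA$ and $b$ from \eqref{eq:hard}, and set
\[
A=\mathcal Q(M\otimes I_d)\mathcal Q^\top,\qquad D=\mathcal Q((I-E)\otimes I_d)\mathcal Q^\top,\qquad\alpha=(1-\rho)^2,\qquad\beta=(1+\rho)^2 .
\]
Then \eqref{eq:model} holds by Lemma \ref{lem:chain}, and $\beta/\alpha=\kappa_0$. On a block of level $j\ge1$, the matrix $A$ acts as $\mu_jI$. We store the coordinate vectors of these blocks, with eigenvalues $\mu_j$. They satisfy $\beta<4<\mu_j\le(6/\phi)^{m+1}\le K\beta$. The other eigenvalues of $A$ are those of $T$, which lie in $[\alpha,\beta]$.

Every realization is thus an instance of $\mathcal P(\phi,K,\kappa_0)$, and the input does not depend on the $Q_i$. Since $\rho^J/2\ge\eps$, Lemma \ref{lem:hide} shows that an algorithm with fewer than $N=J2^m$ rounds fails with probability at least $5/6$ on some realization.
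\end{proof}

Theorem \ref{thm:upper} and Theorem \ref{thm:lower} with $h=1$ answer the second question of Section \ref{sec:upper}.

\begin{corollary}\label{cor:main}
There are absolute constants $c_1,c_2>0$ with the following property. For $0<\phi\le1/32$, $K\ge1$, $\kappa_0\ge2$ and $0<\eps\le1/12$, the least cost $\mathcal N$ of reaching accuracy $\eps$ on $\mathcal P(\phi,K,\kappa_0)$, for all $n$ and $k$, satisfies
\[
c_1K^{\gamma_-}\le\frac{\mathcal N}{\sqrt{\kappa_0}\,\ln(1/\eps)}\le c_2K^{\gamma_+}\ln 2K .
\]
\end{corollary}

\subsection{When the earlier matrix is known in full}

One might suspect that the factor $K^{\gamma_-}$ is caused by keeping only part of $A$. The next result shows that it persists when all computations with $A$ are free. In that setting the recursion also works without symmetry.

\begin{theorem}\label{thm:full}
Let $\kappa\ge1$ and $0<\eps\le\phi/12$. Suppose that a nonsingular matrix $A$ with $\|A\|\|A^{-1}\|\le\kappa$ is given, and that $\tA=D_1AD_2$ with $\|D_1-I\|,\|D_2-I\|\le\phi$. Consider the least number of products with $\tA$ needed, in the worst case over all dimensions, to obtain $\|b-\tA x\|\le\eps\|b\|$ with probability at least $1/2$. This number lies between
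\[
c_1\,\kappa^{\gamma_-}\frac{\ln(1/\eps)}{\ln(1/\phi)}\qquad\text{and}\qquad c_2\,\kappa^{\gamma_+}\frac{\ln(1/\eps)}{\ln(1/\phi)}
\]
for absolute constants $c_1,c_2>0$. The upper bound is deterministic and uses no product with $\tA^\top$. The lower bound holds already for $A$ positive diagonal and $D_1=D_2^\top$.
\end{theorem}

\begin{proof}
For the upper bound, multiply the system by the transpose of the orthogonal polar factor of $A$. This preserves the hypotheses and the residual norm, so we may assume that $A$ is SPD. Let $\alpha$ be its smallest eigenvalue. Apply Lemma \ref{lem:rec} with
\[
\widehat A=A,\qquad\bar A=0,\qquad\phi_m=\phi,\qquad m=1+\lceil\log_R(17\kappa)\rceil,\qquad\theta_j=\alpha(R^{m-j}-1).
\]
For $\lambda\ge\alpha$, we have $(\lambda+\theta_j)/(\lambda+\theta_{j+1})\le R$. Also, $\theta_0\ge16R\kappa\alpha\ge\|A\|/\phi$ and $\|\tA\|\le2\|A\|$. Hence \eqref{eq:hyp} holds. Since $\theta_m=0$, we get $\|I-\tA X_m\|\le2\phi$. Each step $x\leftarrow x+X_m(b-\tA x)$ therefore multiplies the residual norm by at most $2\phi$, and it costs $2^m\le68\kappa^{\gamma_+}$ products.

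For the lower bound, use \eqref{eq:hard} with
\[
\rho=\phi/3,\qquad J=\Big\lfloor\frac{\ln(1/(4\eps))}{\ln(3/\phi)}\Big\rfloor\ge1,\qquad m=\lfloor\log_{6/\phi}\kappa\rfloor .
\]
Then $\mu_j=\frac12(6/\phi)^j\in[1,\kappa]$ for $1\le j\le m$. Let $M'$ be $M$ with $T$ replaced by the identity. Let $D'$ be $I-E$ with its level-$0$ diagonal block replaced by $T^{1/2}$. Then $W=D'^\top M'D'$. The matrices $T^{1/2}-I$ and $E$ occupy different rows, so \eqref{eq:T} gives $\|D'-I\|^2\le\rho^2+8\phi^2/9=\phi^2$.

The diagonal matrix $A=M'\otimes I_d$ commutes with $\mathcal Q$ and does not depend on it. Thus \eqref{eq:model} holds with $D=\mathcal Q(D'\otimes I_d)\mathcal Q^\top$. We have $\tA\succeq(1-\phi)^2I$ and $\|x^*\|_{\tA}\ge1=\|b\|$. A relative residual of at most $\eps$ therefore implies a relative energy error of at most $2\eps\le\rho^J/2$. By Lemma \ref{lem:hide}, this requires $J2^m\ge\frac12J\kappa^{\gamma_-}$ products.
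\end{proof}

\subsection{Discussion}

The lower bounds concern large $k$. For $h=1$, the instance of Theorem \ref{thm:lower} has dimension $O(N^3)$, where $N$ is the number of products it forces. Some such condition is necessary. By Ostrowski's theorem, $\tA$ has at most $k$ eigenvalues above $(1+\phi)^2\beta$, so CG alone needs only $k+O(\sqrt{\kappa_0}\ln(1/\eps))$ products in exact arithmetic. Our upper bounds are of interest when this additive $k$ is too expensive. We do not determine the optimal cost for each fixed $k$.

The multiplicative form of the perturbation is also essential to our proofs. A bound $\|\tA-A\|\le\phi\|A\|$ does not imply \eqref{eq:model}, because it allows the small eigenvalues to change completely.

Finally, we have not optimized the constants, and we report no numerical experiments. The constants in Theorem \ref{thm:upper} are large, so the guaranteed gain over a single cluster appears only for large $K$. The preconditioner \eqref{eq:stairs} has a small leading constant and differs from $F_\theta$ only in $k$ scalar coefficients, which makes it the easier one to test in an existing code.

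\section{Conclusion}\label{sec:conclusion}

Under a multiplicative perturbation of size $\phi\le1/32$, the worst-case price of using outdated eigenpairs is a power of $K$ with exponent $1/(\log_2(1/\phi)+O(1))$, up to a logarithmic factor. A single cluster cannot achieve an exponent below $1/2$. Clusters in geometric progression achieve $2\gamma_+$ with an ordinary low-rank preconditioner. The recursion \eqref{eq:rec} achieves $\gamma_+$, and no randomized or block method achieves less than $\gamma_-$. The ratio $\gamma_+/\gamma_-$ tends to $1$ as $\phi\to0$.

Three questions remain open: the exact exponent for a fixed $\phi$, whether a fixed low-rank preconditioner can match the recursion, and how both methods behave in floating-point arithmetic.

\appendix
\section{Perturbations covered by the model}\label{app}

\begin{lemma}
Let $0<\delta\le1/2$. In each of the following cases, $\tA=D^\top AD$ for some $D$ with $\|D-I\|\le4\delta$.
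\begin{enumerate}
\item[(i)] The columns of $S_k$ are orthonormal, and $\tA$ has orthonormal eigenvectors $\widetilde S_k$ with eigenvalues $\tilde\lambda_i$ such that $\|\widetilde S_k-S_k\|\le\delta$ and $|\tilde\lambda_i/\lambda_i-1|\le\delta$ for $i\le k$. Here $A$ is a suitable matrix with eigenpairs $(S_k,\Lambda_k)$ whose other eigenvalues are the remaining ones of $\tA$.
\item[(ii)] $(1-\delta)^2A\preceq\tA\preceq(1-\delta)^{-2}A$.
\item[(iii)] $A=I+G^\top G$ and $\tA=I+\widetilde G^\top\widetilde G$, where $\widetilde G=D_1GD_2$ and $\|D_1-I\|,\|D_2-I\|\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\tA=\widetilde S\widetilde\Lambda\widetilde S^\top$ with $\widetilde S=[\widetilde S_k,\widetilde S_\perp]$. Since $\|S_k^\top\widetilde S_\perp\|\le\delta$, the matrix $(I-S_kS_k^\top)\widetilde S_\perp$ is within $\delta$ of $\widetilde S_\perp$ and has singular values in $[1-\delta,1]$. Its orthonormal polar factor $S_\perp$ is therefore within $2\delta$ of $\widetilde S_\perp$. Thus $S=[S_k,S_\perp]$ is orthogonal and $\|S-\widetilde S\|\le3\delta$. Take $A=S\Lambda S^\top$ and $D=S\Lambda^{-1/2}\widetilde\Lambda^{1/2}\widetilde S^\top$. Then $\|D-I\|\le\delta+3\delta$.

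(ii) The symmetric matrix $D=A^{-1/2}(A^{1/2}\tA A^{1/2})^{1/2}A^{-1/2}$ satisfies $DAD=\tA$. The square root is operator monotone, so $(1-\delta)I\preceq D\preceq(1-\delta)^{-1}I$ and $\|D-I\|\le\delta/(1-\delta)$.

(iii) The matrix $D_2^{-\top}\tA D_2^{-1}=D_2^{-\top}D_2^{-1}+G^\top D_1^\top D_1G$ satisfies the inequalities in (ii). It therefore equals $D_0AD_0$ with $\|D_0-I\|\le\delta/(1-\delta)$. Take $D=D_0D_2$, for which $\|D-I\|\le2\delta/(1-\delta)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AV} O. Axelsson and P. S. Vassilevski, \emph{Algebraic multilevel preconditioning methods. I}, Numer. Math., 56 (1989), pp. 157--177.
\bibitem{BGN} B. L. Buzbee, G. H. Golub, and C. W. Nielson, \emph{On direct methods for solving Poisson's equations}, SIAM J. Numer. Anal., 7 (1970), pp. 627--656.
\bibitem{CHLZ} T. Chen, C. Huber, E. Lin, and H. Zaid, \emph{Preconditioning without a preconditioner using randomized block Krylov subspace methods}, arXiv:2501.18717, 2025.
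\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.
\bibitem{DGMO24} Y. Diouane, S. G\"urol, O. Mouhtal, and D. Orban, \emph{An efficient scaled spectral preconditioner for sequences of symmetric positive definite linear systems}, arXiv:2410.02204, 2024.
\bibitem{DGMO26} Y. Diouane, S. G\"urol, O. Mouhtal, and D. Orban, \emph{Deflation-based spectral preconditioning for the conjugate gradient method on perturbed systems}, arXiv:2610.28808, 2026.
\bibitem{EI} S. C. Eisenstat and I. C. F. Ipsen, \emph{Relative perturbation techniques for singular value problems}, SIAM J. Numer. Anal., 32 (1995), pp. 1972--1988.
\bibitem{ET} H. Elzayyadi and J. M. Tabeart, \emph{The influence of the cluster point on rounding errors and sensitivity in the spectral limited-memory preconditioner}, arXiv:2609.27652, 2026.
\bibitem{FNTW} M. Fisher, J. Nocedal, Y. Tr\'emolet, and S. J. Wright, \emph{Data assimilation in weather forecasting: a case study in PDE-constrained optimization}, Optim. Eng., 10 (2009), pp. 409--426.
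\bibitem{FTU} Z. Frangella, J. A. Tropp, and M. Udell, \emph{Randomized Nystr\"om preconditioning}, SIAM J. Matrix Anal. Appl., 44 (2023), pp. 718--752.
\bibitem{GG} L. Giraud and S. Gratton, \emph{On the sensitivity of some spectral preconditioners}, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 1089--1105.
\bibitem{GST} S. Gratton, A. Sartenaer, and J. Tshimanga, \emph{On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides}, SIAM J. Optim., 21 (2011), pp. 912--935.
\bibitem{Greenbaum} A. Greenbaum, \emph{Comparison of splittings used with the conjugate gradient algorithm}, Numer. Math., 33 (1979), pp. 181--193.
\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.
\bibitem{KR} K. Kahl and H. Rittich, \emph{The deflated conjugate gradient method: convergence, perturbation and accuracy}, Linear Algebra Appl., 515 (2017), pp. 111--129.
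\bibitem{BSLS} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, \emph{Big-step-little-step: efficient gradient methods for objectives with multiple scales}, in Conference on Learning Theory, 2022.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{PKRK} V. Y. Pan, M. Kunin, R. E. Rosholt, and H. Kodal, \emph{Homotopic residual correction processes}, Math. Comp., 75 (2006), pp. 345--368.
\bibitem{Saad} Y. Saad, \emph{Iterative Methods for Sparse Linear Systems}, 2nd ed., SIAM, 2003.
\bibitem{SYEG} Y. Saad, M. Yeung, J. Erhel, and F. Guyomarc'h, \emph{A deflated version of the conjugate gradient algorithm}, SIAM J. Sci. Comput., 21 (2000), pp. 1909--1926.
\end{thebibliography}

\end{document}
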